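\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\etr}{\mathrm{etr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\cone}{\mathcal{S}_{++}^d}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bh}{\hat b_n}
\allowdisplaybreaks

\title{Likelihood cross-validation for the Wishart kernel density estimator:
exact rates and a sharp consistency threshold for Wishart samples}
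\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a well-chosen deterministic bandwidth, the Wishart kernel density estimator (KDE) of Belzile, Genest, Ouimet and Richards recovers a smooth density on the cone of $d\times d$ positive definite matrices at the pointwise rate $n^{-2/(r+4)}$, where $r=d(d+1)/2$. It is shown here that, for every $d\geq2$, this rate does not extend to the bandwidth selected by likelihood cross-validation. For independent Wishart observations with $\kappa>d-1$ degrees of freedom, the exact order of the selected bandwidth is found for every $\kappa$, and its limit law for all but at most two values of $\kappa$. If $\kappa>d+1$, the bandwidth and the error at almost every point are equivalent in probability to explicit multiples of $n^{-2\theta/(4+r\theta)}$, where $\theta=1-(d-1)/\kappa$, and the smallest Kullback--Leibler risk over deterministic bandwidths has the square of this order. For small $\kappa$, a stable law appears in the limit. The cross-validated estimator is consistent at every point if and only if $\kappa>\{d-1+\sqrt{(d-1)(d+7)}\}/2$. Infinitely differentiable, compactly supported densities are also constructed for which the estimator is inconsistent under independent sampling.
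\end{abstract}

\noindent\textbf{Keywords:} Asymmetric kernel, bandwidth selection, Kullback--Leibler risk, likelihood cross-validation, positive definite matrix, stable law, Wishart kernel.

\noindent\textbf{2020 MSC:} Primary 62G07; Secondary 60F05, 62G20, 62H12.

\section{Introduction}\label{sec:intro}

Realized covariance matrices and diffusion tensors take their values in the cone $\cone$ of $d\times d$ positive definite matrices. A symmetric kernel applied to such data loses mass across the boundary of the cone. \citet{BGOR} avoid this by smoothing with a Wishart density whose mode is the estimation point. They obtain the mean squared error, uniform strong consistency and asymptotic normality of the resulting kernel density estimator (KDE). By their Theorem~3.1, the best bandwidth and the corresponding pointwise error are both of order $n^{-2/(r+4)}$, where $r=d(d+1)/2$.

\subsection{The bandwidth selection problem}

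These theorems concern deterministic bandwidths, whereas in practice the bandwidth is computed from the data. One of the two selectors used by \citet[Appendix~A]{BGOR} is leave-one-out likelihood cross-validation (LCV), which they test on Wishart target densities. The present paper determines how much of the rate $n^{-2/(r+4)}$ survives for this selector and these targets.

Throughout, $d\geq2$ and the observations are independent and identically distributed (iid). Every mixing condition is then satisfied, so the losses found below are not caused by dependence. For a Wishart target with $\kappa$ degrees of freedom, there are three phases, separated by two thresholds $d\leq\kappa_0<\kappa_1\leq d+1$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa>\kappa_1$, the LCV bandwidth is asymptotically deterministic, and too large by a power of $n$.
\item If $\kappa_0<\kappa<\kappa_1$, it tends to zero still more slowly. After rescaling, its cube has a stable limit.
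\item If $\kappa<\kappa_0$, it tends to infinity, and the density estimate tends to zero.
\end{enumerate}
The constants are computed in all three phases, and the exact order is found at both thresholds. Thus no Wishart target allows LCV to reach the rate $n^{-2/(r+4)}$, however smooth it is at the boundary.

The following informal picture may help. The Wishart KDE commutes with the maps $X\mapsto GXG^{\top}$, so all its smoothing windows have the same invariant volume. When $d\geq2$, the invariant volume of the region where the smallest eigenvalue is near $\varepsilon$ grows like a power of $1/\varepsilon$. Many observations near the boundary therefore have only a bounded number of neighbors in their window, and they set the bandwidth in phase (i). In phases (ii) and (iii), the few most nearly singular observations take over.

A separate obstruction comes from the total mass of the estimator, which is not equal to one. It is used below to make LCV inconsistent for a smooth density supported away from the boundary.

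\subsection{Overview of the literature}

LCV goes back to \citet{HHB} and \citet{Duin}. On the real line, \citet{SG} found that the tails of the target can make it inconsistent, and \citet{BDD} related this to the extreme order statistics. \citet{CGW} proved consistency for bounded, compactly supported densities and suitable kernels, and \citet{vanEs} studied the selected bandwidth for nonsmooth densities.

The closest earlier work is that of \citet{Hall}, who showed in one dimension how the tails of the kernel and of the density govern both the Kullback--Leibler loss and LCV. The splitting of the criterion into a bias part and a stochastic part follows that paper. The idea that isolated observations force oversmoothing is due to \citet{SG}.

On Riemannian manifolds, a recent preprint (arXiv:2612.43616) shows that multifold least-squares cross-validation selects a bandwidth of the optimal order. The Wishart KDE, a matrix analog of the gamma KDE of \citet{Chen}, has also been used for two-sample testing by \citet{Ouimet}. For its LCV bandwidth, only numerical evidence appears to be available.

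\subsection{Outline}

Notation is fixed in Section~\ref{sec:def}, and the results are stated in Section~\ref{sec:main}. They are proved in Section~\ref{sec:proofs} from six lemmas, which occupy Section~\ref{sec:lemmas}. Section~\ref{sec:future} lists open questions.

\section{Definitions and notation}\label{sec:def}

Fix $d\geq2$, and put $h=(d+1)/2$ and $r=dh$. Write $|\cdot|$ for the determinant, $\etr=\exp\circ\,\tr$, and $\lambda_1(S)\geq\dots\geq\lambda_d(S)$ for the eigenvalues of $S$. Let $\Gamma_d(a)=\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma(a-j/2)$. For $\nu>d-1$ and $\Sigma\in\cone$, the $\mathrm{Wishart}_d(\nu,\Sigma)$ density is
\[
K_{\nu,\Sigma}(X)=\frac{|X|^{\nu/2-h}\,\etr(-\Sigma^{-1}X/2)}{|2\Sigma|^{\nu/2}\,\Gamma_d(\nu/2)},\qquad X\in\cone .
\]
Let $\X,\X_1,\dots,\X_n$ be iid with density $f$. The Wishart KDE and its LCV bandwidth are
\[
\hat f_{n,b}(S)=\frac1n\sum_{t=1}^nK_{1/b+d+1,\,bS}(\X_t),\qquad
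\bh\in\operatorname*{argmax}_{b\in(0,\infty)}\ \frac1n\sum_{t=1}^n\log\hat f_{-t,b}(\X_t),
\]
where $\hat f_{-t,b}$ is computed without $\X_t$. A maximizer exists almost surely by \eqref{eq:crude} below, and the results hold for any measurable choice. Write $f_b(S)=\EE\{\hat f_{n,b}(S)\}$.

The symbols
\[
u=1/(2b),\qquad N=nb^{r/2}
\]
are always tied to $b$ in this way. Define Stein's loss $D$ and normalizing factors $m_x$ by
\[
D(X,S)=\tr(S^{-1}X)-\log|S^{-1}X|-d\geq0,\qquad m_x(u)=e^{du}u^{-d(u+x)}\Gamma_d(u+x).
\]
Then
\begin{equation}\label{eq:kernel}
K_{1/b+d+1,\,bS}(X)=|S|^{-h}e^{-uD(X,S)}/m_h(u).
\end{equation}
One has $m_h(u)\sim\Gamma_d(h)u^{-r}$ as $u\downarrow0$. As $u\to\infty$, Stirling's series gives
\begin{equation}\label{eq:stirling}
\log m_x(u)=\log(\omega b^{r/2})+\sum_{j=0}^{d-1}\Big\{b\,\mathsf B_2(x-j/2)-\frac{2b^2}{3}\mathsf B_3(x-j/2)\Big\}+\OO(b^3),
\end{equation}
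where $\omega=2^{(r+d)/2}\pi^{r/2}$ and $\mathsf B_2,\mathsf B_3$ are Bernoulli polynomials.

The loss $D$ and the measure $\mu(\rd S)=|S|^{-h}\rd S$ are invariant under congruence, and $\mu$ is invariant under inversion. Hence
\begin{equation}\label{eq:mass}
\int e^{-uD(X,S)}\mu(\rd S)=\int e^{-uD(X,S)}\mu(\rd X)=
\begin{cases}m_0(u),&b<1/(d-1),\\ \infty,&b\geq1/(d-1).\end{cases}
\end{equation}
For $b<1/(d-1)$, the estimator therefore has total mass $m_0(u)/m_h(u)$, as recorded in the revised version of \citet{BGOR}. The density of $\X$ with respect to $\mu$ is denoted by
\[
\varphi(S)=|S|^hf(S).
\]

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $b$ or $S$. The notation $v\ll w$ means $v\leq Cw$, and $\rightsquigarrow$ denotes convergence in law. One writes $\xi_n\asymp_{\PP}a_n$ if $\log(\xi_n/a_n)$ is bounded in probability. Events hold with high probability (whp) if their probabilities tend to one.

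\section{Main results}\label{sec:main}

\subsection{Results for Wishart targets}\label{sec:wishart}

In this subsection, $f=K_{\kappa,\Sigma}$ with $\kappa>d-1$ and $\Sigma\in\cone$. Put $k=\kappa/2$ and
\[
\alpha=\frac{\kappa-d+1}{2},\qquad \theta=\frac{\alpha}{k}\in(0,1),\qquad
\eta=\frac{2\theta}{4+r\theta}<\frac{2}{r+4},\qquad \zeta=1+\frac1k-\frac1\alpha .
\]
The exponent $\zeta$ has the sign of $\kappa-\kappa_0$, where
\[
\kappa_0=\frac{d-1+\sqrt{(d-1)(d+7)}}{2}\in[d,d+1).
\]
Let $\kappa_1$ be the unique root of $\zeta=3\eta$ in $(\kappa_0,d+1]$. It equals $3$ if $d=2$ and is less than $d+1$ otherwise; see Section~\ref{sec:proof1}.

The limits involve the positive constants
\begin{align*}
A&=\frac{\kappa d\,\{\kappa(d+1)+2d^2+5d+5\}}{8}-\frac{(d-1)d(d+1)(d+2)}{24},\\
C_0&=\alpha^{-1}\,\Gamma_d(k)^{\theta-1}\,\pi^{d(d-1)/4}\,(1-\theta)^{-d(d-1)/2}\prod_{i=1}^{d-1}\Gamma(i/2),\\
B&=\frac{C_0\Gamma(1+\theta)}{\omega^{\theta}}\int_0^\infty\{\Lambda(x)^{-\theta}-x^{-\theta}\}\frac{\rd x}{x},
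\qquad \Lambda(x)=\int_0^\infty(1-e^{-xe^{-y}})\frac{y^{r/2-1}}{\Gamma(r/2)}\,\rd y .
\end{align*}
As $\Lambda(x)=x+\OO(x^2)$ near zero and $\Lambda(x)$ is of order $(\log x)^{r/2}$ at infinity, $B$ is finite exactly when $r\theta>2$. This is the case wherever $B$ is used. For $\alpha<1$, let $Z$ be the positive stable variable with $\EE(e^{-xZ})=\exp(-\tau x^\alpha)$, where
\[
\tau=\frac{\sqrt\pi\,\Gamma(k+1/2)\,\Gamma(k+1)^\theta\,\Gamma(1+\theta)\,\Gamma(1-\alpha)}{\Gamma(d/2)\,\Gamma(\alpha+1/2)\,\Gamma(\alpha+1)} .
\]

The first theorem covers every nonsingular Wishart distribution.

\begin{theorem}[Selected bandwidth]\label{thm:band}
Let $d\geq2$, and let the observations be iid $\mathrm{Wishart}_d(\kappa,\Sigma)$. The following statements hold as $n\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa>\kappa_1$, then $n^{\eta}\,\bh\to x_\star\equiv\{r\theta B/(4A)\}^{2/(4+r\theta)}$ in probability.
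\item If $\kappa=\kappa_1$ and $d\geq3$, then $n^\eta\,\bh\rightsquigarrow\operatorname{argmin}_{x>0}\{Ax^2+Bx^{-r\theta/2}+Z/(2x)\}$. If $\kappa=\kappa_1$ and $d=2$, then $\bh\asymp_{\PP}n^{-2/9}(\log n)^{1/3}$.
\item If $\kappa_0<\kappa<\kappa_1$, then $n^{\zeta/3}\,\bh\rightsquigarrow\{Z/(4A)\}^{1/3}$.
\item If $\kappa=\kappa_0$, then $\bh\asymp_{\PP}1$.
\item If $d-1<\kappa<\kappa_0$, then $n^{\zeta}\,\bh\rightsquigarrow Z/(2r)$. In particular, $\bh\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The next theorem gives the effect on the density estimate. For the present targets, the leading bias coefficient is
\[
g(S)=\tfrac14f(S)\big[\tr\{(\Sigma^{-1}S)^2\}-2\kappa\,\tr(\Sigma^{-1}S)+\kappa d(\kappa-d-1)\big],
\]
which is nonzero almost everywhere.

\begin{theorem}[Pointwise error]\label{thm:point}
In the setting of Theorem~\ref{thm:band}, $\hat f_{n,\bh}(S)\to f(S)$ in probability for every $S\in\cone$ if and only if $\kappa>\kappa_0$. In that case, for every $S\in\cone$,
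\[
\hat f_{n,\bh}(S)-f(S)=\bh\{g(S)+\oo_{\PP}(1)\},
\]
and $n^{2/(r+4)}|\hat f_{n,\bh}(S)-f(S)|\to\infty$ in probability whenever $g(S)\neq0$. If $\kappa<\kappa_0$, then $\hat f_{n,\bh}(S)\to0$ in probability for every $S$.
\end{theorem}

The loss that LCV tries to minimize is itself subject to a lower bound.

\begin{proposition}[Kullback--Leibler risk]\label{prop:KL}
In the setting of Theorem~\ref{thm:band}, let $\mathcal R_n(b)=\EE\int f\log(f/\hat f_{n,b})\,\rd S$. If $\kappa>d+1$, then
\[
\inf_{b>0}\mathcal R_n(b)\sim A\{1+4/(r\theta)\}\,x_\star^2\,n^{-4\theta/(4+r\theta)} .
\]
If $\kappa\leq d+1$, then $\mathcal R_n(b)=\infty$ for all $n$ and $b$.
\end{proposition}

\begin{remark}[Special cases]
For $\kappa\geq d+5$, the target and its partial derivatives of order at most two are bounded and uniformly continuous. Assumption~(A) of \citet{BGOR} then holds, and LCV still loses a power of $n$. Among integer values, $\kappa=d$ gives inconsistency, and every $\kappa\geq d+1$ falls under part (a) except $(d,\kappa)=(2,3)$. For $(d,\kappa)=(2,4)$, the marginal law in their Appendix~A, the exponent drops from $2/7$ to $6/25$. Their simulated series are dependent, so that experiment is not itself covered by Theorem~\ref{thm:band}.
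\end{remark}

\subsection{A counterexample with compact support}

The last result shows that smoothness and compact support do not even guarantee consistency. This contrasts with the theorem of \citet{CGW} on the real line.

\begin{theorem}[Inconsistency for a smooth target]\label{thm:compact}
For every $d\geq2$ and $b_0\in(0,1/(d-1))$, there is an infinitely differentiable density $f$ with compact support in $\cone$ such that $\PP(\bh>b_0)\to1$ under iid sampling from $f$. At each $S\in\cone$ with $f(S)=0$, the estimate $\hat f_{n,\bh}(S)$ exceeds a positive constant whp.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Two representations of the criterion}\label{sec:prelim}

The bandwidth $\bh$ minimizes
\[
Q_n(b)=\frac1n\sum_{t=1}^n\log\frac{f(\X_t)}{\hat f_{-t,b}(\X_t)}.
\]
Put $\Phi_n=n^{-1}\sum_t\log\varphi(\X_t)$ and
\[
D_t=\min_{s\neq t}D(\X_s,\X_t),\qquad T_n=\frac1n\sum_{t=1}^nD_t\ind_{\{D_t>1\}},\qquad
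\ell_n=(\log n)^5,\qquad u_n=n^{2/r}(\log n)^3 .
\]
By \eqref{eq:kernel},
\begin{equation}\label{eq:crude}
Q_n(b)=\Phi_n+\log m_h(u)+\frac1n\sum_{t=1}^nE_t(u),\qquad
E_t(u)\equiv-\log\Big\{\frac1{n-1}\sum_{s\neq t}e^{-uD(\X_s,\X_t)}\Big\}\geq uD_t .
\end{equation}

Suppose that $\varphi$ is bounded and $\EE|\log\varphi(\X)|<\infty$, as is true for every target in this paper. By \eqref{eq:mass}, for small $x$,
\[
\PP\{D(\X,S)\leq x\}\leq e\|\varphi\|_\infty m_0(1/x)\ll x^{r/2}.
\]
Hence $\PP(D_1\leq n^{-2/r}/\log n)\to0$, and Markov's inequality gives $n^{-1}\sum_tD_t\geq n^{-2/r}/(2\log n)$ whp. Together with \eqref{eq:crude} and the asymptotics of $m_h$, this shows that for every $L$ there is $u_1>0$ such that
\begin{equation}\label{eq:ends}
\inf\{Q_n(b):u\leq u_1\text{ or }u\geq u_n\}\geq L\quad\text{whp}.
\end{equation}

Except in Section~\ref{sec:proofcompact}, the target is Wishart from now on. A congruence transformation of the sample leaves $Q_n$ unchanged, and it multiplies $f$ and $\hat f_{n,b}$ by the same Jacobian. One may therefore take $\Sigma=I_d$. Define
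\[
M_u(S)=\EE\{e^{-uD(\X,S)}\},\qquad H_u(S,X)=\frac{e^{-uD(X,S)}}{M_u(S)},\qquad
R_t=\frac{\hat f_{-t,b}(\X_t)}{f_b(\X_t)}=\frac1{n-1}\sum_{s\neq t}H_u(\X_t,\X_s).
\]
With $\Psi(x)=x-1-\log x\geq0$, the second representation is
\begin{equation}\label{eq:decomp}
Q_n(b)=\cA_n(b)+V_n(b)-U_n(b),
\end{equation}
where
\[
\cA_n(b)=\frac1n\sum_{t=1}^n\log\frac{f(\X_t)}{f_b(\X_t)},\qquad V_n(b)=\frac1n\sum_{t=1}^n\Psi(R_t),\qquad U_n(b)=\frac1n\sum_{t=1}^n(R_t-1).
\]
Write $\cA(b)=\EE\{\cA_n(b)\}$.

\subsection{Proof of Theorem~\ref{thm:band}}\label{sec:proof1}

\emph{Step 1: The exponents.} In terms of $\theta$, one has $\zeta=1-2(1-\theta)^2/\{(d-1)\theta\}$. If $\kappa\leq d+1$, then $\theta\leq2/(d+1)$, and
\[
\frac{\rd\zeta}{\rd\theta}\geq\frac{d+3}{2}>\frac32\geq3\,\frac{\rd\eta}{\rd\theta}.
\]
The difference $\zeta-3\eta$ is negative at $\kappa_0$ and equals $\theta(d-2)/(d+4)$ at $\kappa=d+1$. This justifies the definition of $\kappa_1$.

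Note also that $\theta>3\eta$ if and only if $r\theta>2$, that $r\theta=d$ when $\kappa=d+1$, and that
\[
\theta-\zeta=(1-\alpha)(1/\alpha-1/k)>0\quad\text{if }\kappa<d+1 .
\]
Therefore $r\theta>2$ whenever $\kappa\geq\kappa_1$, except for $(d,\kappa)=(2,3)$.

\emph{Step 2: A global lower bound.} Let $\kappa>\kappa_0$. It is claimed that, whp,
\begin{equation}\label{eq:global}
Q_n(b)\geq c\min\{1,\ b^2+N^{-\theta}+T_n/b\}\quad\text{for all }b>0 .
\end{equation}
Let $u_0$ be as in Lemma~\ref{lem:U}. For $u\in[\ell_n,u_n]$, the claim follows from \eqref{eq:decomp} and Lemmas~\ref{lem:bias}, \ref{lem:U} and \ref{lem:V}(i). For $u\in[u_0,\ell_n]$, Lemma~\ref{lem:T} gives $N^{-\theta}+T_n/b\leq b^2$ whp, so it suffices to use $V_n\geq0$ in place of Lemma~\ref{lem:V}.

By \eqref{eq:ends}, only a fixed interval $u\in[u_1,u_0]$ remains. There, $Q_n(b)-\log m_h(u)$ is increasing in $u$, the function $m_h$ is continuous, and $\min\cA>0$. At each point of a finite grid, $Q_n\geq\cA_n-U_n\to\cA$ in probability. A sufficiently fine grid completes the proof of \eqref{eq:global}.

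\emph{Step 3: Parts (a)--(c).} Let $b_n$ be the order of $\bh$ asserted in the theorem. In each case $b_n\geq n^{-\eta}$, so Lemmas~\ref{lem:bias} and \ref{lem:U} give
\begin{equation}\label{eq:local}
Q_n(xb_n)=Ax^2b_n^2+V_n(xb_n)+\oo_{\PP}(b_n^2),
\end{equation}
uniformly for $x$ in compact subsets of $(0,\infty)$.

If $(d,\kappa)=(2,3)$, then $T_n\asymp_{\PP}b_n^3$ by Lemma~\ref{lem:T}, and $N^{-\theta}=n^{-\theta}/b$. Lemma~\ref{lem:V}(ii) yields $Q_n(b_n)=\OO_{\PP}(b_n^2)$, and \eqref{eq:global} then yields $\bh\asymp_{\PP}b_n$.

In the other cases, put $Z_n=n^\zeta T_n$ and
\[
F_n(x)=\begin{cases}Ax^2+Bx^{-r\theta/2}&\text{in (a)},\\
Ax^2+Bx^{-r\theta/2}+Z_n/(2x)&\text{in (b)},\\
Ax^2+Z_n/(2x)&\text{in (c)}.\end{cases}
\]
By Step~1 and Lemma~\ref{lem:T}, one has $T_n=\oo_{\PP}(b_n^3)$ in (a), and $Z_n\rightsquigarrow Z$ in (b) and (c). In (c), the inequalities $\zeta<3\eta$ and $\zeta<\theta$ imply $(N^{-\theta}+un^{-\theta})\log n=\oo(b_n^2)$ at $b=xb_n$. Thus \eqref{eq:local} and Lemma~\ref{lem:V} show that
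\begin{align*}
b_n^{-2}Q_n(xb_n)&\geq F_n(x)-\oo_{\PP}(1)\quad\text{uniformly on compact sets},\\
b_n^{-2}Q_n(xb_n)&\leq F_n(x)+\oo_{\PP}(1)\quad\text{for each }x.
\end{align*}
The second bound and \eqref{eq:global} give $\bh\asymp_{\PP}b_n$. Applying the second bound on finer and finer finite grids, and the first at $\bh/b_n$, one gets $F_n(\bh/b_n)\leq\min F_n+\oo_{\PP}(1)$. Since $F_n''\geq2A$, it follows that $\bh/b_n-\operatorname{argmin}F_n\to0$ in probability. Parts (a)--(c) follow by continuous mapping.

\emph{Step 4: Parts (d) and (e).} Here $\alpha<1$, so $Z_n\rightsquigarrow Z$. By \eqref{eq:crude},
\begin{equation}\label{eq:crude2}
Q_n(b)\geq\Phi_n+\log m_h(u)+uT_n\geq\Phi_n-C-r\log u+uT_n\quad\text{for all }u>0 .
\end{equation}
If $\zeta=0$, then $Q_n(1)=\OO_{\PP}(1)$ by Lemmas~\ref{lem:U} and \ref{lem:V}(ii), and \eqref{eq:crude2} proves (d).

Let $\zeta<0$ and $b=xn^{-\zeta}$. One has $E_t(u)\leq uD_t+\log n$. By Jensen's inequality, one also has $E_t(u)\leq u(n-1)^{-1}\sum_{s\neq t}D(\X_s,\X_t)$. Lemmas~\ref{lem:tail} and \ref{lem:nn} give
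\[
\EE\{E_1(u)-uD_1\}\leq\EE\min\{\log n,\ Cu\varphi(\X)^{-1/k}\}\ll u^{\alpha/2}(\log n)\,\EE\{\varphi(\X)^{-\theta/2}\}\to0 .
\]
Hence the first inequality in \eqref{eq:crude2} is an equality up to $\oo_{\PP}(1)$ for each fixed $x$. The second inequality then gives $\bh\asymp_{\PP}n^{-\zeta}$.

After a term not depending on $x$ is subtracted from $Q_n$, the grid argument of Step~3 applies with $F_n(x)=r\log x+Z_n/(2x)$. As $F_n(x)-\min F_n=r\Psi\{Z_n/(2rx)\}$, part (e) follows. \qed

\subsection{Proof of Theorem~\ref{thm:point}}

Let $\kappa>\kappa_0$, fix $S$, and let $b_n$ be as above. By Lemma~\ref{lem:bias}, $f_b(S)=f(S)+bg(S)+\OO(b^2)$. Moreover,
\[
\frac{\hat f_{n,b}(S)}{f_b(S)}-1=\frac1n\sum_{t=1}^n\{H_u(S,\X_t)-1\}.
\]
Use \eqref{eq:sup} and the case $p=2$ of \eqref{eq:Hp}. For each $L>1$, the supremum of the absolute value of this average over $b\in[b_n/L,Lb_n]$ is $\OO_{\PP}\{(nb_n^{r/2})^{-1/2}\}$. This is $\oo_{\PP}(b_n)$, because $b_n\geq n^{-\eta}$ and $\eta<2/(r+4)$. Theorem~\ref{thm:band} now gives the assertions for $\kappa>\kappa_0$.

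If $\kappa<\kappa_0$, use $\bh\to\infty$ and the bound $\hat f_{n,b}(S)\leq|S|^{-h}/m_h(u)$.

If $\kappa=\kappa_0$, choose $0<b'<b''$ with $\liminf\PP(b'\leq\bh\leq b'')>0$, and let $u'=1/(2b')$. On this event, \eqref{eq:kernel} and the law of large numbers give $\hat f_{n,\bh}(S)\geq c|S|^{-h}\{M_{u'}(S)+\oo_{\PP}(1)\}$. By \eqref{eq:M}, $c|S|^{-h}M_{u'}(S)>2f(S)$ once $\tr S$ is large. Consistency fails at such points. \qed

\subsection{Proof of Proposition~\ref{prop:KL}}

By independence and \eqref{eq:decomp}, $\mathcal R_{n-1}(b)=\EE\{Q_n(b)\}=\cA(b)+\EE\{V_n(b)\}$.

Let $\kappa>d+1$. As $V_n\geq0$, Lemmas~\ref{lem:bias} and \ref{lem:V}(i) give $\mathcal R_{n-1}(b)\geq c\min(1,b^2+N^{-\theta})$ for all $b$ and all large $n$. Lemma~\ref{lem:V}(iii) gives
\[
n^{2\eta}\mathcal R_{n-1}(xn^{-\eta})\geq Ax^2+Bx^{-r\theta/2}-\oo(1)
\]
uniformly on compact sets. The matching upper bound at $x_\star$ follows from Lemma~\ref{lem:V}(ii)--(iii) and $\EE(T_n)\ll n^{-\theta}=\oo(n^{-3\eta})$. Evaluating the minimum proves the first claim.

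If $\kappa\leq d+1$, then $\EE\{\lambda_d(\X)^{-1}\}=\infty$ by Lemma~\ref{lem:tail}. Furthermore,
\[
D_1\geq\lambda_d(\X_1)^{-1}\min_{s\geq2}\lambda_d(\X_s)-\sum_{s=1}^n\big|\log|\X_s|\big|-d .
\]
Thus $\EE(D_1)=\infty$, and \eqref{eq:crude} proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:compact}}\label{sec:proofcompact}

It is first shown that there is a constant $C_\star$, depending only on $d$ and $b_0$, such that every smooth, compactly supported density $f$ satisfies
\begin{equation}\label{eq:smallb}
\inf_{b\leq b_0}Q_n(b)\geq-C_\star\quad\text{whp}.
\end{equation}
Let $\varepsilon$ be the reciprocal of the Lebesgue measure of the support. Then $\EE\log\{1+\varepsilon/f(\X)\}\leq\log2$. By the law of large numbers and Jensen's inequality, whp, for all $b$,
\[
Q_n(b)\geq-1-\log\bar U_n(b),\qquad \bar U_n(b)=\frac1n\sum_{t=1}^n\frac{\hat f_{-t,b}(\X_t)}{f(\X_t)+\varepsilon}.
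\]
For $b\leq b_0$, \eqref{eq:mass} shows that the $U$-statistic $\bar U_n(b)$ has mean at most $C'=\sup_{b\leq b_0}m_0(u)/m_h(u)<\infty$. Its kernel is $\OO(u^{r/2})$, and both conditional means of the kernel are bounded. Its variance is therefore $\OO(n^{-1}+n^{-2}u^{r/2})$.

By Chebyshev's inequality, whp, $\bar U_n\leq2C'$ at all the $\OO(\log n)$ points $u'=2^j/(2b_0)\leq u_n$, $j\geq0$. For $u\in[u',2u']$, the kernel \eqref{eq:kernel} is at most $m_h(u')/m_h(u)$ times its value at $u'$, and this ratio is bounded in terms of $d$ alone. The range $u\geq u_n$ is covered by \eqref{eq:ends}. This proves \eqref{eq:smallb}.

Now fix a smooth, compactly supported density $p_0$. Take $\chi\in C_c^\infty(\mathbb R)$ with $0\leq\chi\leq1$, and put
\[
a=\int\chi\{D(X,S)\}K_{d+2,S}(X)\,\rd S,\qquad
p_1(S)=\frac1a\int\chi\{D(X,S)\}K_{d+2,S}(X)p_0(X)\,\rd X .
\]
The kernel here is the one with $b=1$. By invariance, $a$ does not depend on $X$. By the second case of \eqref{eq:mass}, it can be made arbitrarily large through the choice of $\chi$. The sublevel sets of $D(I_d,\cdot)$ are compact, so $a<\infty$ and $p_1$ is a smooth, compactly supported density.

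Let $f=(p_0+p_1)/2$. The smoothed density $f_1$ at $b=1$ satisfies $f_1\geq ap_1/2$. It also satisfies $f_1\geq c_0p_0/2$, with $c_0>0$ depending only on $p_0$, because the kernel is positive and continuous. The log-sum inequality gives
\[
\int f\log\frac f{f_1}\leq\frac12\int p_0\log\frac{p_0}{f_1}+\frac12\int p_1\log\frac{p_1}{f_1}\leq\frac12\log\frac4{c_0a}.
\]
Choose $a$ so that the right-hand side is less than $-C_\star-1$. On the support of $f$, the kernel with $b=1$ is bounded away from zero and infinity, so $Q_n(1)\to\int f\log(f/f_1)$ in probability. Hence $\bh>b_0$ whp by \eqref{eq:smallb}.

By \eqref{eq:ends}, $\bh$ is also at most some constant $b_1$ whp. For fixed $S$, the kernel has a positive minimum over $b\in[b_0,b_1]$ and $X$ in the support of $f$. This proves the last assertion. \qed

\section{Technical lemmas}\label{sec:lemmas}

In this section, $\X\sim\mathrm{Wishart}_d(\kappa,I_d)$, so that $\varphi(S)=|S|^k\etr(-S/2)/\{2^{kd}\Gamma_d(k)\}$. Standard facts on the Wishart distribution are taken from \citet{Muirhead}.

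The first lemma treats the bias part of the criterion. Its positivity needs a proof because $f_b$ is not a probability density. Indeed, positivity fails for the target of Theorem~\ref{thm:compact}.

\begin{lemma}\label{lem:bias}
Let $\rho_u(S)=\etr(-S/2)|I_d+bS|^{u+k}$. Then
\begin{equation}\label{eq:M}
M_u(S)=\frac{m_k(u)\varphi(S)}{\rho_u(S)},\qquad \frac{f_b(S)}{f(S)}=\frac{m_k(u)}{m_h(u)\rho_u(S)} .
\end{equation}
As $b\downarrow0$, one has $f_b(S)=f(S)+bg(S)+\OO(b^2)$ for fixed $S$, and $\cA(b)=Ab^2+\OO(b^3)$. Moreover, $\cA$ is continuous and $\cA(b)\geq c\min(1,b^2)$ for all $b>0$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:M} follows from $\int|X|^a\etr(-TX)\mu(\rd X)=\Gamma_d(a)|T|^{-a}$, with $a=u+k$ and $T=uS^{-1}+I_d/2$. Write $t_j=\tr(S^j)$. Taylor's formula and \eqref{eq:stirling} give
\begin{align*}
\log\rho_u(S)&=b(kt_1-t_2/4)+b^2(t_3/6-kt_2/2)+\OO\{b^3(t_3+t_4)\},\\
\log\frac{m_k(u)}{m_h(u)}&=\frac{\kappa d(\kappa-d-1)}4\,b-\frac{d(\kappa-d-1)\{2\kappa^2-\kappa(d+1)+d^2+d-2\}}{24}\,b^2+\OO(b^3).
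\end{align*}
At $S=\X$, the means of $t_1,t_2,t_3$ are
\[
\kappa d,\qquad\kappa d(\kappa+d+1),\qquad\kappa d(\kappa^2+3\kappa d+d^2+3\kappa+3d+4).
\]
Both expansions in the lemma follow, and $A>0$ because $\kappa>d-1$. Continuity is clear from \eqref{eq:M}. As $M_u\leq1$, one has $\cA(b)\geq\EE\log\varphi(\X)+\log m_h(u)\to\infty$ when $b\to\infty$. It remains to prove that $\cA(b)>0$ for each $b$.

Fix $u$ and put $P(x)=d^{-1}\log m_x(u)$ for $x\geq h-1$. By \eqref{eq:M},
\[
\cA(b)=(u+k)\,\EE\log|I_d+b\X|-d\{k+P(k)-P(h)\}.
\]
The beta integral $\int|X|^a|I_d+X|^{-a-a'}\mu(\rd X)=\Gamma_d(a)\Gamma_d(a')/\Gamma_d(a+a')$ gives
\[
\EE\big\{\etr(\X/2)|I_d+b\X|^{-(u+h+k)}\big\}=m_h(u)/m_{h+k}(u).
\]
By the strict Jensen inequality, $(u+h+k)\EE\log|I_d+b\X|>d\{k+P(h+k)-P(h)\}$. Therefore
\[
d^{-1}(u+h+k)\cA(b)>\Delta(k)\equiv(u+k)\{P(k+h)-P(k)\}-h\{P(k)-P(h)\}-hk .
\]
The digamma function satisfies $\psi'(y)>1/y$, so $P''(x)>1/(u+x)$. Consequently,
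\[
\Delta'(k)=\int_0^h(u+k+h-y)P''(k+y)\,\rd y-h\geq\int_0^h\frac{u+k+h-y}{u+k+y}\,\rd y-h\geq0,
\]
because the values of the last integrand at $y$ and $h-y$ are reciprocal. It thus suffices to show that $\Delta(h-1)\geq0$.

First, $P(h)-P(h-1)=d^{-1}\sum_{i=0}^{d-1}\log\{1+i/(2u)\}\geq0$. Next, the inequality $\psi(y)>\log(y-1/2)$ yields, for $v>0$,
\[
\log\frac{\Gamma(v+h)}{\Gamma(v)}\geq\log v+\int_{1/2}^{h-1/2}\log(v+s)\,\rd s .
\]
Hence $P(2h-1)-P(h-1)\geq h\,\EE\log(1+Y/u)$, where $Y$ is the sum of two independent variables. One is uniform on $\{0,1/2,\dots,(d-1)/2\}$. The other equals $0$ with probability $1/h$ and is otherwise uniform on $[1/2,h-1/2]$. One has $\EE Y=h-1$ and, since $d\geq2$,
\[
\Var(Y)\leq\frac{d^2-1}{48}+\frac{d^2-1}{16}\leq(h-1)^2 .
\]
The bound $\log(1+y)\geq2y/(2+y)$ and the Cauchy--Schwarz inequality now give
\[
\EE\log(1+Y/u)\geq\frac{2(\EE Y)^2}{2u\EE Y+\EE(Y^2)}\geq\frac{h-1}{u+h-1}.
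\]
Thus $\Delta(h-1)\geq0$.
\end{proof}

The second lemma measures the probability of being near the boundary.

\begin{lemma}\label{lem:tail}
Let $C_1=\sqrt\pi\,2^{-\alpha}\Gamma(k+1/2)/\{\Gamma(d/2)\Gamma(\alpha+1/2)\Gamma(\alpha+1)\}$. As $x\downarrow0$, the density of $\lambda_d(\X)$ is equivalent to $\alpha C_1x^{\alpha-1}$, and $\PP\{\varphi(\X)\leq x\}\sim C_0x^\theta$. Furthermore,
\begin{gather}
\lim_{\delta\downarrow0}\,\sup_{x>0}\,x^{-\alpha}\,\PP\{\lambda_d(\X)\leq x,\ \lambda_{d-1}(\X)\leq\delta\}=0,\label{eq:second}\\
\lim_{L\to\infty}\limsup_{x\downarrow0}\,x^{-\theta}\,\PP\{\varphi(\X)\leq x,\ \lambda_d(\X)>Lx^{1/k}\}=0.\label{eq:joint}
\end{gather}
\end{lemma}

\begin{proof}
The ordered eigenvalues of $\X$ have density
\[
\frac{\pi^{d^2/2}}{2^{kd}\Gamma_d(k)\Gamma_d(d/2)}\prod_{i=1}^ds_i^{\alpha-1}e^{-s_i/2}\prod_{i<j}(s_i-s_j)
=\alpha C_1s_d^{\alpha-1}q(s')\times e^{-s_d/2}\prod_{i<d}(1-s_d/s_i)_+,
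\]
where $s'=(s_1,\dots,s_{d-1})$ and $q$ is the density of the ordered eigenvalues of a $\mathrm{Wishart}_{d-1}(\kappa+1,I_{d-1})$ matrix. The factor after the multiplication sign is at most one and tends to one as $s_d\downarrow0$. This proves the first assertion and \eqref{eq:second}.

Write $\varphi^{1/k}=s_de^{-s_d/\kappa}w(s')$, where $w(s')$ is a constant multiple of $\prod_{i<d}s_ie^{-s_i/\kappa}$. Since $\theta<1$, one has $\int w^{-\alpha}q<\infty$. On $\{s_d\leq1\}$, substitute $s_d=x^{1/k}y$. After division by $x^\theta$, the integrand for $\{\varphi\leq x\}$ converges almost everywhere and is dominated by the integrable function
\[
\alpha C_1y^{\alpha-1}q(s')\ind_{\{y\leq e^{1/\kappa}/w(s')\}}.
\]
The region $\{s_d>1\}$ contributes $\oo(x^\theta)$, as $\varphi^{-a}$ has finite expectation there for every $a<1$. This proves \eqref{eq:joint} and shows that $x^{-\theta}\PP\{\varphi(\X)\leq x\}$ has a finite limit.

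That limit must equal $\lim_{a\uparrow\theta}\theta^{-1}(\theta-a)\EE\{\varphi(\X)^{-a}\}$. Its value $C_0$ is read from
\[
\EE\{\varphi(\X)^{-a}\}=\Gamma_d(k)^{a-1}\,\Gamma_d\{k(1-a)\}\,(1-a)^{-dk(1-a)},\qquad a<\theta. \qedhere
\]
\end{proof}

In particular, $\PP\{\varphi(\X)\leq x\}\ll x^\theta$ for all $x>0$. Let $\mathcal T_n=\{S:\tr S\leq(\log n)^2\}$. As $\tr\X\sim\chi^2_{\kappa d}$, the probability $\PP(\X\notin\mathcal T_n)$ decays faster than every power of $n$. Hence the event
\[
\Omega_n=\{\X_t\in\mathcal T_n\text{ and }\varphi(\X_t)\geq n^{-2/\theta}\text{ for all }t\leq n\}
\]
holds whp. On $\Omega_n$, one has $\max_t\big|\log|\X_t|\big|\ll\log n$.

The third lemma bounds the loss from an observation to its nearest neighbor. Write $\PP_S$ and $\EE_S$ for probability and expectation given $\X_1=S$.

\begin{lemma}\label{lem:nn}
Let $S\in\cone$ and $y=n\varphi(S)$. Then $\EE\{D(\X,S)^2\}\ll\varphi(S)^{-2/k}$ and
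\[
\EE_S(D_1\ind_{\{D_1>1\}})\ll y^{-1/k}e^{-cy}.
\]
If $y\geq1$, then $\EE_S(D_1^2)\ll y^{-4/r}$.
\end{lemma}

\begin{proof}
Put $s_i=\lambda_i(S)$ and $\Pi=\prod_i\min(s_i,1)$. Then $\varphi(S)\ll\Pi^ke^{-\tr(S)/4}$, so $1+s_d^{-1}+\tr S\ll\varphi(S)^{-1/k}$. The first claim follows from
\[
D(X,S)\leq s_d^{-1}\tr X+\big|\log|X|\big|+\tr S.
\]

Next, it is shown that
\begin{equation}\label{eq:ball}
\PP\{D(\X,S)\leq x\}\geq\begin{cases}c\,\varphi(S)x^{r/2},&0<x\leq1,\\ c\min\{1,\varphi(S)x^k\},&x\geq1.\end{cases}
\end{equation}
For $T\in\cone$ and $\varepsilon\in(0,1/2]$, consider the Loewner interval $\mathcal I=\{X:(1-\varepsilon)T\preceq X\preceq T\}$. By invariance, $\mu(\mathcal I)\geq c\varepsilon^r$. On $\mathcal I$, one has $\varphi\geq2^{-kd}\varphi(T)$. Thus $\PP(\X\in\mathcal I)\geq c\varepsilon^r\varphi(T)$. Three choices of $(T,\varepsilon)$ are used.
\begin{itemize}
\item If $x\leq1$, take $T=S$ and $\varepsilon^2=x/(4d)$. Then $D(\cdot,S)\leq d\varepsilon^2\leq x$ on $\mathcal I$. By monotonicity, this also settles $1\leq x\leq2d$.
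\item If $x\geq2d$ and $\tr S>x/2$, take $T=S/2$ and $\varepsilon=1/2$. Then $D(\cdot,S)\leq d$ on $\mathcal I$, and $\varphi(T)=2^{-kd}e^{\tr(S)/4}\varphi(S)\geq cx^k\varphi(S)$.
\item If $x\geq2d$ and $\tr S\leq x/2$, put $a=x/(2d)$ and $\varepsilon=1/2$. Let $T$ have the eigenvectors of $S$ and the eigenvalues $\min(as_i,1)$. Then $D(\cdot,S)\leq da+\tr S\leq x$ on $\mathcal I$, and $\varphi(T)\geq c|T|^k\geq c\min(1,a\Pi)^k$.
\end{itemize}
This proves \eqref{eq:ball}. By independence, $\PP_S(D_1>x)\leq\exp(-cyx^{r/2})$ for $x\leq1$, while
\[
\PP_S(D_1>x)\leq\exp(-cyx^k)+Ce^{-cn}\,\PP\{D(\X,S)>x\},\qquad x\geq1.
\]
Integrate these bounds against $2x\,\rd x$, using the first claim and $y\ll n$. One gets $\EE_S\{\min(D_1,1)^2\}\ll y^{-4/r}$ and $\EE_S(D_1^2\ind_{\{D_1>1\}})\ll y^{-2/k}e^{-cy}$. The remaining claims follow.
\end{proof}

The fourth lemma gives the total contribution of the isolated observations.

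\begin{lemma}\label{lem:T}
If $\alpha>1$, then $\EE(T_n)\ll n^{-\theta}$. If $\alpha=1$, then $T_n\asymp_{\PP}n^{-\theta}\log n$. If $\alpha<1$, then $n^\zeta T_n\rightsquigarrow Z$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:tail} and \ref{lem:nn}, the indices with $n\varphi(\X_t)\in[y,2y]$ contribute at most
\begin{equation}\label{eq:shell}
Cn^{-\theta}y^{(\alpha-1)/k}e^{-cy}
\end{equation}
to $\EE(T_n)$. Summing over dyadic $y$ proves the first claim. Summing only over $y\geq n^{1-2/\theta}$, which suffices on $\Omega_n$, proves the upper bound for $\alpha=1$.

Let $\sigma_t=\lambda_d(\X_t)$, let $v_t$ be a corresponding unit eigenvector, and put $W_t=n^{1/k}\min_{s\neq t}v_t^\top\X_sv_t$. Expanding $\X_t^{-1}$ in its eigenbasis shows that, on $\Omega_n$,
\begin{equation}\label{eq:Dt}
-C\log n\leq D_t-n^{-1/k}W_t/\sigma_t\leq C\log n+(\log n)^2/\lambda_{d-1}(\X_t).
\end{equation}
For a fixed unit vector $v$, one has $v^\top\X v\sim\chi^2_\kappa$. The event $\mathcal E(v,x)=\{v^\top\X v\leq xn^{-1/k}\}$ therefore satisfies $n\PP\{\mathcal E(v,x)\}\ll x^k$ and
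\begin{equation}\label{eq:weibull}
n\,\PP\{\mathcal E(v,x)\}\to x^k/\{2^k\Gamma(k+1)\}.
\end{equation}

Let $\alpha=1$, so that $\theta=1/k$, and fix $a\in(1/k,1)$. Give weight $1/\sigma_t$ to each index with $n^{-1}\leq\sigma_t\leq n^{-a}$. The total weight has mean of order $n\log n$ and variance $\OO(n^2)$. Since $\PP(W_t\leq\delta\mid\X_t)\ll\delta^k$, the indices with $W_t>\delta$ carry half of this weight with probability at least $1-C\delta^k-\oo(1)$. For these indices, \eqref{eq:Dt} gives $D_t\geq\delta n^{-1/k}/(2\sigma_t)>1$ when $n$ is large. Then $T_n\geq c\delta n^{-\theta}\log n$, which proves the lower bound.

Let $\alpha<1$, and note that $1-\zeta=1/\alpha-1/k>0$. Fix $L$ and put $\mathcal J=\{t:\sigma_t\leq Ln^{-1/\alpha}\}$. By \eqref{eq:shell}, the indices with $\varphi(\X_t)>L'n^{-1/\theta}$ contribute at most $C(L')^{(\alpha-1)/k}$ to $\EE(n^\zeta T_n)$. This is small for large $L'$. Given $L'$, \eqref{eq:joint} shows that all other indices belong to $\mathcal J$ with limiting probability close to one when $L$ is large. It therefore suffices to find the limit of the contribution of $\mathcal J$, and then to let $L\to\infty$.

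By Lemma~\ref{lem:tail}, the points $n^{1/\alpha}\sigma_t$, $t\in\mathcal J$, converge to a Poisson process on $(0,L]$ with intensity $\alpha C_1z^{\alpha-1}\rd z$. By \eqref{eq:second}, whp, $\lambda_{d-1}(\X_t)\geq1/\log n$ for all $t\in\mathcal J$. In view of \eqref{eq:Dt}, the contribution of $\mathcal J$ to $n^\zeta T_n$ is
\[
\sum_{t\in\mathcal J}\frac{W_t}{n^{1/\alpha}\sigma_t}+\oo_{\PP}(1).
\]

Two kinds of intersections have probability $\oo(1/n)$. The first is $\mathcal E(v,x)\cap\{\lambda_d(\X)\leq Ln^{-1/\alpha}\}$. This follows from \eqref{eq:second} and $v^\top\X v\geq\lambda_1(\X)(v^\top e)^2$, where the leading eigenvector $e$ is uniform and independent of the eigenvalues. The second is $\mathcal E(v,x)\cap\mathcal E(v',x')$ for $v'\neq\pm v$. Indeed, $v'^\top\X v'$ is at least its Schur complement relative to $v^\top\X v$, which is independent of $v^\top\X v$ and is a positive multiple of a $\chi^2_{\kappa-1}$ variable.

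The first fact shows that the indices $s\in\mathcal J$ can be dropped, whp, from the minima defining $W_t$, $t\in\mathcal J$. Condition on $\mathcal J$ and $(\X_t)_{t\in\mathcal J}$. The other observations are then iid, with the law of $\X$ given $\lambda_d(\X)>Ln^{-1/\alpha}$. The directions $v_t$ are independent, uniform and independent of the eigenvalues, so they are almost surely distinct. By \eqref{eq:weibull} and the two facts, the $W_t$, $t\in\mathcal J$, converge to iid variables that are independent of the Poisson process and satisfy
\[
\PP(W>x)=\exp[-x^k/\{2^k\Gamma(k+1)\}].
\]
As $L\to\infty$, the Laplace transform of the limiting sum tends to
\[
\exp\Big\{-\alpha C_1\int_0^\infty\EE(1-e^{-xW/z})z^{\alpha-1}\rd z\Big\}=\exp\{-C_1\Gamma(1-\alpha)\EE(W^\alpha)x^\alpha\}.
\]
Since $\EE(W^\alpha)=2^\alpha\Gamma(k+1)^\theta\Gamma(1+\theta)$, this equals $\exp(-\tau x^\alpha)$.
\end{proof}

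The fifth lemma shows that the centered terms in \eqref{eq:decomp} are uniformly negligible.

\begin{lemma}\label{lem:U}
For each fixed $b$, one has $\cA_n(b)\to\cA(b)$ and $U_n(b)\to0$ in probability. With $u_0=4(kd+2)$ and $e_n(b)=b^2+\min(1,N^{-\theta})$,
\[
\sup_{u_0\leq u\leq u_n}\frac{|\cA_n(b)-\cA(b)|+|U_n(b)|}{e_n(b)}\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
The first claim is the law of large numbers for averages and for $U$-statistics with integrable kernel.

Let $\partial=u\,\rd/\rd u$. A random continuously differentiable function $G$ satisfies
\begin{equation}\label{eq:sup}
\EE\sup_{v\leq u\leq2v}|G(u)|\leq2\sup_{v\leq u\leq2v}\EE\{|G(u)|+|\partial G(u)|\}.
\end{equation}
There are $\OO(\log n)$ dyadic blocks, and $e_n$ varies by a bounded factor on each. It is thus enough to split $\cA_n-\cA$ and $U_n$ into terms $G$ with $\EE(|G|+|\partial G|)\ll n^{-c}e_n(b)$. As $e_n(b)\geq n^{-2\eta}\geq n^{-4/7}$, a bound of order $bn^{-1/2}$ suffices.

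For $u\geq u_0$, elementary bounds on $\log(1+x)$ give
\begin{equation}\label{eq:rho}
|\log\rho_u(S)|+|\partial\log\rho_u(S)|\ll b(1+\tr S)^2,\qquad\rho_u(S)\leq(1+\tr S)^{kd}.
\end{equation}
Also, $\partial\log m_x(u)=\OO(1)$ for $x\in\{0,k\}$. By \eqref{eq:M}, $\cA_n-\cA$ is the centered average of the $\log\rho_u(\X_t)$, so it obeys the bound $bn^{-1/2}$.

Next, let $w_u(X)=\EE\{H_u(\X,X)\}$ and $H_u^\circ(S,X)=H_u(S,X)-w_u(X)$. Then
\begin{equation}\label{eq:hoeffding}
U_n(b)=\frac1n\sum_{s=1}^n\{w_u(\X_s)-1\}+\frac1{n(n-1)}\sum_{s\neq t}H_u^\circ(\X_t,\X_s).
\end{equation}
Let $\mathfrak V$ have $\mu$-density $e^{-uD(I_d,\cdot)}/m_0(u)$, and put $D'=D(I_d,\mathfrak V)$. By \eqref{eq:M} and invariance,
\[
w_u(X)=\frac{m_0(u)}{m_k(u)}\{1+\tilde w_u(X)\},\qquad\tilde w_u(X)=\EE\{\rho_u(X^{1/2}\mathfrak VX^{1/2})-1\}.
\]
One has $\lambda_1(\mathfrak V)\leq e^{1+D'}$ and $\EE(e^{uD'/2})=m_0(u/2)/m_0(u)\ll1$. Applying $\partial$ to the density of $\mathfrak V$ multiplies it by $\EE(uD')-uD'$. Hence \eqref{eq:rho} and the choice of $u_0$ give
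\[
|\tilde w_u(X)|+|\partial\tilde w_u(X)|\ll b(1+\tr X)^{kd+2}.
\]
Since $\EE\{w_u(\X)\}=1$, the first term of \eqref{eq:hoeffding} is $m_0/m_k$ times the centered average of the $\tilde w_u(\X_s)$. It too obeys the bound $bn^{-1/2}$.

For the second term, let $p\in(1,2]$. Use $\partial H_u=-(uD+\partial\log M_u)H_u$ and $(1+x^p)e^{-px}\ll e^{-x}$ to get
\begin{equation}\label{eq:Hp}
\EE\{H_u(S,\X)^p+|\partial H_u(S,\X)|^p\}\ll(1+\tr S)^4M_u(S)^{1-p}\ll(1+\tr S)^{kd+4}\{b^{r/2}\varphi(S)\}^{1-p}.
\end{equation}
If $p<1+\theta$, the integral of the right-hand side against $f$ is $\OO(b^{-(p-1)r/2})$, by Lemma~\ref{lem:tail} and H\"older's inequality.

The kernels $H_u^\circ$ and $\partial H_u^\circ$ have mean zero given either argument. Burkholder's inequality implies $\EE|\sum\xi_i|^p\leq C\sum\EE|\xi_i|^p$ for martingale differences $\xi_i$ and $p\in(1,2]$ \citep[Theorem~2.10]{HH}. Apply it twice to each of the sums over $s<t$ and $s>t$. The second term of \eqref{eq:hoeffding} and its image under $\partial$ then have $L^p$ norm $\OO\{(nN)^{-a}\}$, where $a=1-1/p$.

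Choose $p$ so that $\theta/2<a<\theta/(1+\theta)$. If $N\geq1$, then $(nN)^{-a}\leq n^{\theta-2a}N^{-\theta}$, because $N\leq n$. If $N<1$, then $1/N$ is at most a power of $\log n$ in the range considered. In both cases the bound is $\OO\{n^{-c}e_n(b)\}$.
\end{proof}

The last lemma describes the nonnegative term $V_n$.

\begin{lemma}\label{lem:V}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Whp, $V_n(b)\geq c\min(1,N^{-\theta})$ for all $u\geq\ell_n$, and $V_n(b)\geq(1-1/\log n)uT_n$ for all $u\in[\ell_n,u_n]$.
\item One has $V_n(b)\leq uT_n+V_n^*(b)$ for variables $V_n^*(b)\geq0$ such that $\EE\{V_n^*(b)\}=\OO(1)$ for fixed $b$, and $\EE\{V_n^*(b)\}\ll(N^{-\theta}+un^{-\theta})\log n$ for $u\in[\ell_n,u_n]$.
\item Let $r\theta>2$ and $b=xn^{-\eta}$. Then $n^{2\eta}V_n^*(b)\to Bx^{-r\theta/2}$ in $L^1$ for each $x>0$. Uniformly for $x$ in compact subsets of $(0,\infty)$,
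\[
V_n(b)\geq(1-1/\log n)uT_n+n^{-2\eta}\{Bx^{-r\theta/2}-\oo_{\PP}(1)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\X_1=S$, write $R_1=Y/z$, where $Y=\sum_{s\geq2}e^{-uD(\X_s,S)}$ and $z=\EE_S(Y)=(n-1)M_u(S)$. By \eqref{eq:stirling}, \eqref{eq:M} and \eqref{eq:rho},
\begin{equation}\label{eq:z}
\rho_u(S)\to1,\qquad z=\omega N\varphi(S)\{1+\oo(1)\},\qquad\text{uniformly for }S\in\mathcal T_n,\ u\geq\ell_n/2 .
\end{equation}

\emph{A variance bound.} Let $\chi$ be bounded and Lipschitz. Let $u\geq\ell_n$, and let $G\subseteq\mathcal T_n$ be a set on which $z$ is at least a fixed positive constant. Then
\begin{equation}\label{eq:var}
\Var\Big\{\frac1n\sum_{t=1}^n\chi(R_t)\ind_G(\X_t)\Big\}\ll\frac{\PP(\X\in G)}n .
\end{equation}
To see this, replace $\X_s$ by an independent copy $\X_s'$. The sum changes by at most a constant times
\[
\ind_G(\X_s)+\ind_G(\X_s')+\xi(\X_s)+\xi(\X_s'),\qquad\xi(X)=\frac1{n-1}\sum_{t\neq s}\ind_G(\X_t)H_u(\X_t,X).
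\]
By \eqref{eq:mass} and \eqref{eq:z}, the conditional mean of $\xi(\X_s)$ given $\X_s$ is at most $(m_0/m_k)\sup_G\rho_u\ll1$. Its expectation is $\PP(\X\in G)$. The expected conditional variance is at most $\PP(\X\in G)\sup_G(1/z)$, because $\EE\{H_u(S,\X)^2\}\leq1/M_u(S)$. Hence $\EE\{\xi(\X_s)^2\}\ll\PP(\X\in G)$. The inequality of \citet{ES} bounds the variance of the sum by half the total of the $n$ mean squared changes, and \eqref{eq:var} follows.

\emph{Proof of} (i). On $\Omega_n$, \eqref{eq:M} and \eqref{eq:rho} give $M_u(\X_t)\geq n^{-C}$ for all $t$ and $u\in[\ell_n,u_n]$. Thus $\Psi(R_t)\geq-1-\log R_t\geq uD_t-C\log n$. For large $n$, it follows that
\begin{equation}\label{eq:far}
\frac1n\sum_{t=1}^n\Psi(R_t)\ind_{\{D_t>1\}}\geq(1-1/\log n)uT_n .
\end{equation}

For the other bound, consider the grid points $u'=2^j\ell_n$, $j\geq0$, for which the corresponding $N'$ is at least one. For a small fixed $\delta>0$, let
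\[
G=\{S\in\mathcal T_n:\delta/2<\omega N'\varphi(S)\leq\delta\}.
\]
By Lemma~\ref{lem:tail}, $\PP(\X\in G)\geq c(N')^{-\theta}$. At $u'$ and for $S\in G$, subadditivity of the square root and \eqref{eq:z} give
\[
\EE_S(R_1^{1/2})\leq z^{-1/2}(n-1)M_{u'/2}(S)\ll\delta^{1/2}.
\]
Hence $\PP_S(R_1\leq1/8)\geq1/2$ if $\delta$ is small. Apply \eqref{eq:var} with $\ind_{[0,1/8]}\leq\chi\leq\ind_{[0,1/4]}$. Outside an event of probability $\OO(n^{\theta-1})$, at least $cn(N')^{-\theta}$ indices satisfy $\X_t\in G$ and $R_t\leq1/4$ at $u'$. Whp, this holds at all $\OO(\log n)$ grid points.

For such an index, $e^{-u'D_t}\leq\delta\leq e^{-r/2}$ if $\delta$ is small. Each function $u\mapsto u^{r/2}e^{-uD(\X_s,\X_t)}$, $s\neq t$, is then decreasing on $[u',\infty)$. By \eqref{eq:z}, $R_t\leq1/2$ for every $u\geq u'$, so $\Psi(R_t)\geq\Psi(1/2)$. Given $u\geq\ell_n$, take the largest grid point $u'\leq u$. Then $N'\ll\max(1,N)$, and (i) follows.

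\emph{Proof of} (ii). Since $R_1\geq e^{-uD_1}/z$,
\begin{equation}\label{eq:Psi}
\Psi(R_1)\leq R_1+uD_1+\log^+z .
\end{equation}
As $z\leq n$, the inequality $V_n\leq uT_n+V_n^*$ holds with
\[
V_n^*(b)=\frac1n\sum_{t=1}^n\Psi(R_t)\ind_{\{n\varphi(\X_t)\geq1\}}+\frac1n\sum_{t=1}^n(R_t+u+\log n)\ind_{\{n\varphi(\X_t)<1\}}.
\]
The second average has mean $\OO\{(u+\log n)n^{-\theta}\}$.

If $z\geq1$, one also has $\Psi(R_1)\leq C(R_1-1)^2+(uD_1+\log z)\ind_{\{R_1<1/2\}}$. The summands of $Y$ are independent and lie in $[0,1]$. Thus $\EE_S\{(R_1-1)^2\}\leq1/z$, and Chernoff's bound gives $\PP_S(R_1<1/2)\leq e^{-z/8}$. Together with \eqref{eq:Psi}, Lemma~\ref{lem:nn} and the Cauchy--Schwarz inequality, this yields
\[
\EE_S\{\Psi(R_1)\}\ll\big[1+u\{n\varphi(S)\}^{-2/r}\big]\min(1,1/z)\qquad\text{if }n\varphi(S)\geq1 .
\]
This is at most $C(1+u)$, which proves the claim for fixed $b$. It also shows that the matrices $S\notin\mathcal T_n$ are negligible when $u\leq u_n$.

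Let $u\in[\ell_n,u_n]$. By \eqref{eq:z} and Lemma~\ref{lem:tail}, the matrices $S\in\mathcal T_n$ with $N\varphi(S)\in[v,2v]$ contribute at most
\begin{equation}\label{eq:shell2}
CN^{-\theta}v^\theta\min(v^{-2/r},v^{-1})
\end{equation}
to the mean of the first average. Summing over dyadic $v\geq b^{r/2}$ proves (ii).

\emph{Proof of} (iii). Suppose that $S=S_n\in\mathcal T_n$ and that $z$ converges to some $v\in(0,\infty)$. For each integer $j\geq1$, the ratio $M_{ju}(S)/M_u(S)$ is at most one and tends to $j^{-r/2}$ by \eqref{eq:z}. Therefore, for $a>0$,
\[
(n-1)\EE\big\{1-\exp(-ae^{-uD(\X,S)})\big\}=z\sum_{j\geq1}\frac{(-1)^{j-1}a^j}{j!}\,\frac{M_{ju}(S)}{M_u(S)}\to v\Lambda(a).
\]
Hence $Y\rightsquigarrow Y_v$, where $\EE(e^{-aY_v})=e^{-v\Lambda(a)}$. The limit is positive and has mean $v$. By Frullani's integral,
\[
J(v)\equiv\EE\{\Psi(Y_v/v)\}=\int_0^\infty\{e^{-v\Lambda(a)}-e^{-va}\}\frac{\rd a}a .
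\]
Tonelli's theorem then gives
\begin{equation}\label{eq:B}
C_0\omega^{-\theta}\theta\int_0^\infty v^{\theta-1}J(x^{r/2}v)\,\rd v=Bx^{-r\theta/2}.
\end{equation}

Put $N_0=n^{1-\eta r/2}$, so that $N_0^{-\theta}=n^{-2\eta}$. Fix $L>1$, and let
\[
G=\{S\in\mathcal T_n:1/L\leq\omega N_0\varphi(S)\leq L\}.
\]
By Lemma~\ref{lem:tail}, $n^{2\eta}$ times the law of $\omega N_0\varphi(\X)$ converges on $[1/L,L]$ to $C_0\omega^{-\theta}\theta v^{\theta-1}\rd v$. On $G$, the right-hand side of \eqref{eq:Psi} has bounded second moment by Lemma~\ref{lem:nn}, so the convergence of $Y$ carries over to $\EE_S\{\Psi(R_1)\}$.

As $2/r<\theta<1$, the bounds \eqref{eq:shell2} are summable at both ends, and $(u+\log n)n^{-\theta}=\oo(n^{-2\eta})$. Letting $n\to\infty$ and then $L\to\infty$, one obtains from \eqref{eq:B} that
\begin{equation}\label{eq:mean}
n^{2\eta}\,\EE\{V_n^*(b)\}\to Bx^{-r\theta/2}.
\end{equation}

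For the lower bound, let $\Psi_L=\min(\Psi,L)$, which is bounded and Lipschitz, and set
\[
\Theta_n(x)=n^{2\eta-1}\sum_{t=1}^n\Psi_L(R_t)\ind_G(\X_t).
\]
By \eqref{eq:var}, its variance is $\OO(n^{2\eta-1})=\oo(1)$. Its mean converges to the left-hand side of \eqref{eq:B}, with the integral restricted to $[1/L,L]$ and $\Psi$ replaced by $\Psi_L$. This limit is continuous in $x$. As $L\to\infty$, it increases to $Bx^{-r\theta/2}$, locally uniformly by Dini's theorem.

The convergence in probability of $\Theta_n$ is also locally uniform. Indeed, $Y$ and $z$ both increase with $x$, so for $x\in[x',x'']$,
\[
Y(x')/z(x'')\leq R_1\leq Y(x'')/z(x').
\]
By \eqref{eq:z}, the conditional mean of the gap between these bounds tends to $(x''/x')^{r/2}-(x'/x'')^{r/2}$, uniformly on $G$. A fine finite grid therefore controls the oscillation of $\Theta_n$.

Finally, $\inf_Gn\varphi\to\infty$, so $\sup_{S\in G}\PP_S(D_1>1)\to0$ by Lemma~\ref{lem:nn}. Deleting the indices with $D_t>1$ thus changes $\Theta_n$ by $\oo_{\PP}(1)$, uniformly in $x$. Adding \eqref{eq:far} gives the asserted lower bound on $V_n$.

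For large $n$, one also has $n^{2\eta}V_n^*(b)\geq\Theta_n(x)$. The negative part of $n^{2\eta}V_n^*(b)-Bx^{-r\theta/2}$ is therefore bounded and tends to zero in probability. With \eqref{eq:mean}, this proves convergence in $L^1$.
\end{proof}

\section{Future directions}\label{sec:future}

First, only iid observations were treated. This is enough to rule out an extension of the rates of \citet{BGOR} to LCV under their hypotheses, but it leaves open the limit laws for Wishart autoregressive processes.

Second, nothing is proved here about least-squares cross-validation, or about LCV for the log-Gaussian and inverse Wishart KDEs. Analogs of Theorem~\ref{thm:band} would allow these procedures to be compared at their data-driven bandwidths.

Third, the proofs isolate two causes of failure: observations near the boundary, and the excess mass of the estimator. A natural modification is to restrict the criterion to a compact subset of the cone and subtract the mass of the estimator on that subset, in the spirit of \citet{Marron}. Whether this restores the rate $n^{-2/(r+4)}$ is not addressed here.

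\begin{thebibliography}{99}

\bibitem[Belzile et~al.(2025)]{BGOR}
Belzile, L., Genest, C., Ouimet, F., Richards, D. (2025). Wishart kernel density estimation for strongly mixing time series on the cone of positive definite matrices. arXiv:2512.08232. A revised version also treats the inverse Wishart kernel; appendix references above are to the version with this title.

\bibitem[Broniatowski et~al.(1989)]{BDD}
Broniatowski, M., Deheuvels, P., Devroye, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. \emph{Ann. Statist.} 17, 1070--1086.

\bibitem[Chen(2000)]{Chen}
Chen, S.~X. (2000). Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.} 52, 471--480.

\bibitem[Chow et~al.(1983)]{CGW}
Chow, Y.-S., Geman, S., Wu, L.-D. (1983). Consistent cross-validated density estimation. \emph{Ann. Statist.} 11, 25--38.

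\bibitem[Duin(1976)]{Duin}
Duin, R.~P.~W. (1976). On the choice of smoothing parameters for Parzen estimators of probability density functions. \emph{IEEE Trans. Comput.} C-25, 1175--1179.

\bibitem[Efron and Stein(1981)]{ES}
Efron, B., Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

\bibitem[Habbema et~al.(1974)]{HHB}
Habbema, J.~D.~F., Hermans, J., van den Broek, K. (1974). A stepwise discriminant analysis program using density estimation. In \emph{COMPSTAT 1974}, 101--110. Physica, Vienna.

\bibitem[Hall(1987)]{Hall}
Hall, P. (1987). On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15, 1491--1519.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P., Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem[Marron(1985)]{Marron}
Marron, J.~S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. \emph{Ann. Statist.} 13, 1011--1023.

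\bibitem[Muirhead(1982)]{Muirhead}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem[Ouimet(2026)]{Ouimet}
Ouimet, F. (2026). A two-sample test for symmetric positive definite matrix distributions using Wishart kernel density estimators. arXiv:2603.13935.

\bibitem[Preprint(2027)]{manifold}
Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds (2027). Preprint, arXiv:2612.43616.

\bibitem[Schuster and Gregory(1981)]{SG}
Schuster, E.~F., Gregory, G.~G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In \emph{Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface}, 295--298. Springer, New York.

\bibitem[van Es(1991)]{vanEs}
van Es, B. (1991). Likelihood cross-validation bandwidth selection for nonparametric kernel density estimators. \emph{J. Nonparametr. Statist.} 1, 83--110.

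\end{thebibliography}
\end{document}
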